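# How far can discontinuous interpolation improve two-level methods for discontinuous Galerkin discretizations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gander and Lucero Lorca found one penalty, $\delta_0\approx1.517$, and one discontinuous interpolation operator for which a two-level block-Jacobi method for the 1D interior penalty discretization has a perfectly clustered spectrum, with spectral radius $0.19732$. We optimize this method, in the sense of Local Fourier Analysis, over all interpolation operators that act cell by cell. For linear elements and $\delta_0\ge(1+\sqrt5)/2$ the smallest spectral radius is exactly $1/(4\delta_0-1)$. For smaller $\delta_0>1$ we determine it within a factor $1.3$. We classify the clustering operators for linear elements, and construct one for every degree $p$, every $\delta_0>p(p+1)/2$ and every Galerkin level. With a relaxation parameter of at most one, spectral radius zero is attainable if and only if $p\ge5$. For multilinear elements in higher dimensions, the spectral radius is at least $(5\delta_0-8)/(5\delta_0+8)$.

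## 1 Cell-wise Interpolation for a Model Problem

In a Galerkin two-level method the interpolation operator fixes the coarse space, and so limits what tuning the smoother can achieve. For discontinuous Galerkin discretizations [1], classical interpolation was studied by Fourier analysis in [6, 8]. Gander and Lucero Lorca [5] proposed to use instead, on each coarse cell,
$$
P_c=\begin{pmatrix}1&0\\c&1-c\\1-c&c\\0&1\end{pmatrix},
$$
which is discontinuous unless $c=\frac12$. They found values of $c$, of the penalty and of the relaxation parameter that make the eigenvalues independent of the frequency. The spectrum then equioscillates, which they took as evidence of optimality. But is their value $0.19732$ the best possible? Is clustering tied to one penalty, to linear elements and to the finest level? Can all clusters be moved to zero?

Other work allows different components. The optimal transfer operators of [2, 7] are built from eigenvectors and are not local. Lucero Lorca, McCoid and Outrata [9] obtain two clusters for general block matrices, using ideal interpolation, which couples neighboring coarse cells, together with pre- and postsmoothing. We keep the structure of [5]: interpolation within each coarse cell, and one smoothing step.

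We discretize $-u''=f$ by the symmetric interior penalty (SIPG) method of degree $p\ge1$, with $n=p+1$ unknowns per cell. On an infinite uniform mesh, scaled to $h=1$,
$$
a(u,u)=\sum_{\text{cells}}\int (u')^2+\sum_{\text{nodes}}\big(2\{u'\}[u]+\delta_0[u]^2\big)
=\sum_j\big(u_j^TDu_j+2u_j^TCu_{j+1}\big).\tag{1}
$$
Here $\{\cdot\}$ is the average, $[u]$ is the right limit minus the left limit, and $u_j\in\mathbb R^n$ represents $u$ on cell $j$. For $p=1$ in the nodal basis, the matrix $A$ of (1) is that of [5], with $D=\delta_0I$.

We assume $\delta_0>p(p+1)/2$. Expansion in Legendre polynomials gives $v(0)^2+v(1)^2\le p(p+1)\int_0^1v^2$ for $\deg v<p$. By Young's inequality, (1) is then bounded below by a positive multiple of $\sum\int(u')^2+\sum[u]^2$.

A coarse cell is a pair of fine cells. A *cell-wise interpolation* applies a real $2n\times n$ matrix $P$ of rank $n$ on each coarse cell. With $D_c$ the block diagonal of $A$, the preconditioner acts on a residual $\boldsymbol g$ as follows:

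1. smooth, $\boldsymbol x=\alpha D_c^{-1}\boldsymbol g$;
2. return $\boldsymbol x+P(P^TAP)^{-1}P^T(\boldsymbol g-A\boldsymbol x)$.

The error operator is $E=(I-P(P^TAP)^{-1}P^TA)(I-\alpha D_c^{-1}A)$.

In Local Fourier Analysis (LFA), $P$ is the same on all coarse cells, and one considers functions that are multiplied by $e^{i\theta}$ from one coarse cell to the next. This replaces $D_c$ by $\operatorname{diag}(D,D)$ and $A$ by
$$
\widehat A(\theta)=\begin{pmatrix}D&C+C^Te^{-i\theta}\\C^T+Ce^{i\theta}&D\end{pmatrix},
$$
which is positive definite for $0<\theta<2\pi$. We write $\rho(P,\alpha)$ for the supremum of the spectral radius of $\widehat E(\theta)$ over these $\theta$.

We use a standard reduction, see e.g. [10], valid both for symbols and for finite positive definite matrices. Let the columns of $Z$ be a basis of $\ker P^T$, and set
$$
G=Z^TA^{-1}Z,\qquad H=Z^TD_c^{-1}Z.
$$
The matrices $I-P(P^TAP)^{-1}P^TA$ and $A^{-1}ZG^{-1}Z^T$ are equal, since both vanish on the range of $P$ and are the identity on the range of $A^{-1}Z$. Hence $E$ maps into the range of $A^{-1}Z$, and
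$$
EA^{-1}Z=A^{-1}Z(I-\alpha G^{-1}H).
$$
Since $G^{-1}H$ is diagonalizable with positive eigenvalues, we obtain the following.

**Lemma 1.** *The eigenvalues of $E$ are $0$ and $1-\alpha\mu$, where $\mu$ runs over the eigenvalues of $G^{-1}H$. The operator $E$ is nilpotent if and only if $G=\alpha H$, and then $E^2=0$. If $\mu_-$ and $\mu_+$ are the infimum and supremum of the $\mu$ over all frequencies, then*
$$
\min_\alpha\rho(P,\alpha)=\frac{\mu_+-\mu_-}{\mu_++\mu_-}.
$$

We say that $P$ *clusters the spectrum* if the $\mu$ do not depend on $\theta$.

Suppose the range of $P$ does not contain the constant function $\mathbf1$. Then some $z\in\ker P^T$ has $z^T\mathbf1\neq0$, and
$$
z^T\widehat A^{-1}z\ge\frac{(z^T\mathbf1)^2}{\mathbf1^T\widehat A\mathbf1}\to\infty\qquad\text{as }\theta\to0.
$$
Thus $\mu_-=0$, so $\rho\ge1$ and there is no clustering. In lower bounds and in the classification we may therefore assume that $P$ reproduces constants.

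## 2 Study of optimal interpolation by Local Fourier Analysis

In this section $p=1$. We first invert the symbol, then derive lower and upper bounds, and collect the results in Theorems 1 and 2. We write
$$
\varepsilon=1/\delta_0,\qquad b=1-\varepsilon,\qquad w=\sqrt b,\qquad\gamma=\cos^2(\theta/2).
$$

**The inverse symbol.** The vectors
$$
e_1=\tfrac12(1,-1,-1,1)^T,\quad e_2=\tfrac12(-1,-1,1,1)^T,\quad e_3=\tfrac12(-1,1,-1,1)^T
$$
form an orthonormal basis of $\mathbf1^\perp$. For $u\in\mathbb C^4$ let $\xi_k=e_k^Tu$. The slopes on the two fine cells are $\xi_3-\xi_1$ and $\xi_3+\xi_1$, and the jump between them is $\xi_2-\xi_3$. The average slope is $\xi_3$ at the midpoint, and $e^{i\theta/2}(\xi_3\cos\frac\theta2-i\xi_1\sin\frac\theta2)$ at the right end.

Let $\eta_1,\eta_2$ be the values of $[u]+\varepsilon\{u'\}$ at these two nodes, so that $\eta_1=\xi_2-b\xi_3$. Adding $\mathbf1$ to $u$ changes $\eta_2$ by $e^{i\theta}-1\ne0$. Hence $(\xi_1,\xi_3,\eta_1,\eta_2)$ are coordinates on $\mathbb C^4$. Completing the squares in (1) gives
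$$
u^*\widehat Au=\delta_0|\eta_1|^2+\delta_0|\eta_2|^2+\binom{\xi_1}{\xi_3}^{*}K\binom{\xi_1}{\xi_3},
\qquad
K=\begin{pmatrix}1+b+\varepsilon\gamma&-\frac i2\varepsilon\sin\theta\\ \frac i2\varepsilon\sin\theta&1+b-\varepsilon\gamma\end{pmatrix},
$$
with $\det K=(1+b)^2-\varepsilon^2\gamma\ge4b>0$.

For $z=\sum z_ke_k$ we have $z^Tu=z_1\xi_1+z_2\eta_1+(bz_2+z_3)\xi_3$. Therefore
$$
g_\theta(z):=z^*\widehat A(\theta)^{-1}z=\varepsilon|z_2|^2+\binom{z_1}{bz_2+z_3}^{*}K^{-1}\binom{z_1}{bz_2+z_3}.\tag{2}
$$
This extends continuously to $\theta=0$. For real $z$,
$$
g_\pi(z)=\frac{|z|^2+2bz_2z_3}{1+b},\qquad
g_0(z)=\frac12\Big(|z|^2+\varepsilon z_2^2+2z_2z_3+\frac\varepsilon bz_3^2\Big).\tag{3}
$$

The space $\mathcal Z=\ker P^T$ is a plane in $\mathbf1^\perp$, and the numbers $\nu=\varepsilon/\mu$ are the eigenvalues of $g_\theta$ restricted to it. Let $\nu_-$ and $\nu_+$ be their infimum and supremum. By Lemma 1, the smallest spectral radius for this $P$ is $(\nu_+-\nu_-)/(\nu_++\nu_-)$.

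**Lower bounds.** Two planes in a three-dimensional space share a line. So $\mathcal Z$ contains unit vectors $z^\pm$ with $z_3^\pm=\pm wz_2^\pm$. With $\omega_\pm=(z_2^\pm)^2$, formula (3) gives
$$
g_\pi(z^\pm)=\frac{1\pm2w^3\omega_\pm}{1+b},\qquad g_0(z^\pm)=\frac12+(\varepsilon\pm w)\omega_\pm .
$$
All four numbers lie in $[\nu_-,\nu_+]$.

Suppose first that $\varepsilon\le w$, which means $\delta_0\ge\varphi:=(1+\sqrt5)/2$. Then $\nu_+\ge g_\pi(z^+)\ge1/(1+b)$ and $\nu_-\le g_0(z^-)\le\frac12$, so
$$
\rho(P,\alpha)\ge\frac{1-b}{3+b}=\frac1{4\delta_0-1}.\tag{4}
$$
For $P=P_c$ this bound holds for every $\delta_0>1$, because $e_1\in\mathcal Z$, $g_\pi(e_1)=1/(1+b)$ and $g_0(e_1)=\frac12$.

Suppose now that $\varepsilon>w$. Eliminating $\omega_-$ between $\nu_-\le g_\pi(z^-)$ and $\nu_-\le g_0(z^-)$ gives
$$
\nu_-\le\frac{1-w}{1-w+w^2}.
$$
Eliminating $\omega_+$ between $\nu_+\ge g_\pi(z^+)$ and $\nu_-\le g_0(z^+)$ gives
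$$
(1+b)(\varepsilon+w)\,\nu_+\ge\varepsilon(1+w)+2w^3\nu_- .
$$
We divide by $\nu_-$ and insert the previous bound, to get
$$
\frac{\nu_+}{\nu_-}\ge\frac{1+w+3w^3+w^4}{1+w+w^3-w^4},
\qquad\text{hence}\qquad
\rho(P,\alpha)\ge\frac{(1+w)\,w^3}{1+w+2w^3}.\tag{5}
$$

**The characteristic polynomial.** The range of $P$ is spanned by $\mathbf1$ and a normal $\psi=\zeta e_1+xe_2+ye_3$ of $\mathcal Z$. We put $r=x-by$, and choose a basis of $\mathcal Z$ whose cross product is $\psi$.

In this basis $g_\theta(z)-\nu|z|^2$ has the matrix $B+F^TK^{-1}F$. Here $B$ represents the real form $\varepsilon z_2^2-\nu|z|^2$, and the rows of $F$ represent the linear forms with coefficient vectors $f_1=(1,0,0)$ and $f_2=(0,b,1)$. For $2\times2$ matrices,
$$
\det(B+F^TK^{-1}F)=\det B+\operatorname{tr}\big(K^{-1}F\operatorname{adj}(B)F^T\big)+\frac{(\det F)^2}{\det K}.
$$
The off-diagonal entries of $K^{-1}$ cancel in the trace, and $(\det F)^2=r^2$. The $k$-th diagonal entry $B_k$ of $F\operatorname{adj}(B)F^T$ is the value of the form $B$ at $\psi\times f_k$. These two vectors are $(0,y,-x)$ and $(r,-\zeta,b\zeta)$. With $B_0=\det B$ we thus have
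$$
\begin{aligned}
B_0&=\nu^2|\psi|^2-\varepsilon\nu(\zeta^2+y^2),\\
B_1&=\varepsilon y^2-\nu(x^2+y^2),\\
B_2&=\varepsilon\zeta^2-\nu\big(r^2+(1+b^2)\zeta^2\big).
\end{aligned}
$$
After multiplication by $\det K$, the eigenvalues $\nu$ are the roots of
$$
\chi=X_0-\varepsilon\gamma X_1,\qquad
\begin{aligned}
X_0&=(1+b)^2B_0+(1+b)(B_1+B_2)+r^2,\\
X_1&=\varepsilon B_0+B_1-B_2 .
\end{aligned}\tag{6}
$$
The polynomial $\chi$ is a convex combination of its values at $\gamma=0$ and $\gamma=1$, which are quadratics in $\nu$ with positive leading coefficients. An interval containing their four roots therefore contains the roots for all frequencies.

**Attaining the bound (4).** For $P_c$ with $c\ne1$ we may take $\zeta=0$, $y=1$ and $x=c/(1-c)$. Then $B_0=-\nu B_1$ and $B_2=-\nu r^2$, so
$$
\chi|_{\gamma=0}=\big(1-(1+b)\nu\big)\big((1+b)B_1+r^2\big),\qquad
\chi|_{\gamma=1}=(1-2\nu)(2bB_1+r^2).
$$
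The four roots are $\frac1{1+b}$, $\frac12$, and
$$
\nu'=\frac{1+x^2-2bx}{(1+b)(1+x^2)},\qquad
\nu''=\nu'+\frac{\varepsilon(x-b)^2}{2b(1+b)(1+x^2)}.
$$
They all lie in $[\frac12,\frac1{1+b}]$ provided
$$
4bx\le\varepsilon(1+x^2)\qquad\text{and}\qquad\varepsilon(x-b)^2\le4b^2x.
$$
We choose $x=b\varepsilon/(1+b)^2$. The first condition follows from $4b^2\le(1+b)^2$. Since $b-x=b^2(3+b)/(1+b)^2$, the second reduces to $b(1+b)^2\le4$, which holds too. Hence all $\mu$ lie in $[\varepsilon(1+b),2\varepsilon]$, and (4) is an equality for
$$
c=\frac{\delta_0-1}{\delta_0(4\delta_0-3)},\qquad\alpha=\frac{2\delta_0^2}{4\delta_0-1}.\tag{7}
$$

**Clustering.** The roots of (6) are independent of $\gamma$ exactly when $X_0$ and $X_1$ are proportional. Comparing leading coefficients, this means $\varepsilon X_0=(1+b)^2X_1$, that is,
$$
2(1+b)(B_2-bB_1)+\varepsilon r^2=0\qquad\text{for all }\nu.
$$
The constant and linear terms give the two conditions
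$$
\zeta^2=by^2-\frac{r^2}{2(1+b)},\qquad r^2+(1+b^2)\zeta^2=b(x^2+y^2).
$$
If $y=0$, the first forces $\psi=0$, so we can set $y=1$. Eliminating $\zeta^2$ and $x=r+b$ leaves
$$
r\,\big[(1-3b^2)r-4b^2(1+b)\big]=0 .
$$
There are two cases.

1. If $r=0$, then $\psi=\pm we_1+be_2+e_3$. This is the interpolation
$$
P=\begin{pmatrix}1&0\\c_+&1-c_+\\1-c_-&c_-\\0&1\end{pmatrix},\qquad c_\pm=\frac{w^2\pm w}{1+w^2},\tag{8}
$$
or its mirror image. Here $X_0=(1+b)^2[(1+b+b^2)\nu^2-2\nu+\varepsilon]$, which gives $\mu=1\pm w^3$.

2. If $r\neq0$, then $r=4b^2(1+b)/(1-3b^2)$, and $\zeta$ is real if and only if $1-6b^2-8b^3+b^4\ge0$. This polynomial decreases on $(0,1)$. Multiplied by $-\delta_0^4$ it becomes $12\delta_0^4-32\delta_0^3+24\delta_0^2-4\delta_0-1$, the quartic of [5]. The condition is therefore $\delta_0\le\delta_*\approx1.51698$. At $\delta_*$ we have $\zeta=0$, and we recover the operator $P_c$ of [5], with $c\approx0.5646$.

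We have proved the following two theorems.

**Theorem 1.** *Let $p=1$, $\delta_0>1$ and $w=(1-1/\delta_0)^{1/2}$. Let $\rho^*$ be the infimum of $\rho(P,\alpha)$ over all cell-wise interpolations $P$ and all real $\alpha$. Then*
$$
\rho^*=\frac1{4\delta_0-1}\quad\text{if }\delta_0\ge\varphi,
\qquad\qquad
\frac{(1+w)\,w^3}{1+w+2w^3}\le\rho^*\le w^3\quad\text{if }\delta_0<\varphi.
$$
*Within the family $P_c$ the minimum is $1/(4\delta_0-1)$ for every $\delta_0>1$, and it is attained by (7).*

**Theorem 2.** *For $p=1$, cell-wise interpolations that cluster the spectrum give exactly four coarse spaces if $1<\delta_0<\delta_*$, three if $\delta_0=\delta_*$, and two if $\delta_0>\delta_*$. Two of them are always given by (8) and its mirror image. For these the optimal relaxation is $\alpha=1$, and the eigenvalues of $\widehat E$ are $0$ and $\pm(1-1/\delta_0)^{3/2}$.*

For $\delta_0<\varphi$ the two bounds in Theorem 1 differ by the factor $1+2w^3/(1+w)$. It is less than $1.3$ and tends to $1$ as $\delta_0\to1$.

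The value found in [5] is $1/(4\delta_*-1)$. It is optimal in the family $P_c$ for that penalty, but not over all penalties, even if $c$ and $\alpha$ are restricted to $(0,1)$. For example, $\delta_0=\frac53$, $c=\frac6{55}$ and $\alpha=\frac{50}{51}$ give $\rho=\frac3{17}\approx0.176$.

## 3 Study of clustering by block factorization

**Clustering on every level.** The operator (8) has an explanation that works for every degree. We use the following theorem of [3]. If $D$ is positive definite, and $D+Ce^{i\vartheta}+C^*e^{-i\vartheta}$ is positive semidefinite for all real $\vartheta$ and nonsingular for some $\vartheta$, then
$$
\Sigma+C^*\Sigma^{-1}C=D
$$
has a Hermitian positive definite solution.

These hypotheses hold for (1). The iteration $\Sigma\leftarrow D-C^T\Sigma^{-1}C$, started at $D$, decreases and stays above that solution. Its limit is therefore a real positive definite solution. With $T=-\Sigma^{-1}C$ and $\|v\|_\Sigma^2=v^T\Sigma v$,
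$$
a(u,u)=\sum_j\|u_j-Tu_{j+1}\|_\Sigma^2.\tag{9}
$$
In terms of symbols,
$$
\widehat A=\widehat U^*\begin{pmatrix}\Sigma&0\\0&\Sigma\end{pmatrix}\widehat U,
\qquad
\widehat U=\begin{pmatrix}I&-T\\-Te^{i\theta}&I\end{pmatrix}.
$$

We interpolate so that every second term of (9) vanishes, with $P=\binom TI$. We can then take $Z=\binom{I}{-T^T}=\widehat U^*\binom I0$. Consequently
$$
G=\Sigma^{-1},\qquad H=D^{-1}+TD^{-1}T^T,
$$
and neither depends on $\theta$. Moreover $\widehat UP=\binom{0}{I-T^2e^{i\theta}}$, so the Galerkin coarse operator is (9) with $T^2$ in place of $T$. Being a restriction of $a$, it again has a positive definite symbol at nonzero frequencies, and the construction can be repeated.

For $p=1$ everything is explicit. Let $s_j$ be the slope on cell $j$ and $J_j$ the jump at its right end. Then (9) holds in the form
$$
a(u,u)=\sum_j\left(\frac{((1+w)s_j+J_j)^2}{2(1+w)}+\frac{((1-w)s_{j+1}+J_j)^2}{2(1-w)}\right).
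$$
The functions on a coarse cell for which both squares vanish form the range of (8). The matrix $T$ preserves constants and multiplies slopes by $q=(1-w)/(1+w)$.

In a suitably scaled eigenbasis we thus have $T=\operatorname{diag}(1,q)$ and $\Sigma=\left(\begin{smallmatrix}1&\sigma\\\sigma&1\end{smallmatrix}\right)$ with $0\le\sigma<1$. On level $\ell$, with $q_\ell=q^{2^\ell}$, we get
$$
H=\frac1{1-k_\ell\sigma^2}\begin{pmatrix}1&-k_\ell\sigma\\-k_\ell\sigma&1\end{pmatrix},
\qquad k_\ell=\frac{(1+q_\ell)^2}{2(1+q_\ell^2)}\ge\frac12 .
$$
Hence $\mu=1\pm\sigma(1-k_\ell)/(1-k_\ell\sigma^2)$. The fraction increases with $\sigma$ and must equal $w^3$ for $k_0=1/(1+w^2)$, so $\sigma=w$. We have shown:

**Theorem 3.** *Let $p\ge1$ and $\delta_0>p(p+1)/2$. Put $T_\ell=T^{2^\ell}$ and $D_\ell=\Sigma+T_\ell^T\Sigma T_\ell$, and interpolate from level $\ell+1$ to level $\ell$ by $\binom{T_\ell}I$, level $0$ being the finest. Then the Galerkin operator on level $\ell$ is (9) with $T_\ell$ in place of $T$. The two-level spectrum is clustered on every level, and the $\mu$ are the $p+1$ eigenvalues of*
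$$
\Sigma\big(D_\ell^{-1}+T_\ell D_\ell^{-1}T_\ell^T\big).
$$
*For $p=1$, with the explicit factorization above and $\alpha=1$, the two-level spectral radius on level $\ell$ is*
$$
\frac{w(1-k_\ell)}{1-k_\ell w^2}\le\frac w{2-w^2}<1 .
$$

On a finite uniform mesh, Dirichlet conditions alter only the first and last diagonal blocks of $A$. If $A$ is positive definite, $G$ and $H$ then differ from block diagonal matrices with the blocks above by terms of rank at most $2n$. The number of eigenvalues outside the clusters is therefore bounded independently of the mesh, and so is the number of GMRES steps needed in exact arithmetic.

**Moving all clusters to zero.** By Lemma 1 we now want $G=H$. The construction does not need a uniform mesh. Let $A$ be any symmetric positive definite block tridiagonal matrix with an even number of diagonal blocks $D_j$ of size $n\ge6$, and with off-diagonal blocks $C_j$ of rank at most two. The rank condition holds for SIPG, since neighboring cells interact only through values and derivatives at their common node.

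Block Gaussian elimination gives
$$
u^TAu=\sum_j|y_j|^2,\qquad y_j=\Sigma_j^{1/2}(u_j-T_ju_{j+1}),
$$
where $T_j=-\Sigma_j^{-1}C_j$ and $D_{j+1}=\Sigma_{j+1}+T_j^T\Sigma_jT_j$. Terms referring to cells outside the mesh are omitted. For LFA we use (9) instead, and the same argument applies to the symbol.

Consider one coarse cell, and number its fine cells $1$ and $2$. Since $\operatorname{rank}T_2\le2$, there is an orthogonal matrix $(N\ N_\perp)$, where $N_\perp$ has two columns, such that $N^T\Sigma_2^{1/2}T_2=0$. The $2n-2$ quantities $y_1$ and $N^Ty_2$ then depend only on $v=(u_1,u_2)$. We write them as $W^Tv$.

These quantities, collected over all coarse cells, are part of a coordinate system in which $A$ is the identity. Hence the columns of all the matrices $W$, extended by zero, are orthonormal in the $A^{-1}$ inner product.

Expanding the squares gives
$$
v^T(D_c-WW^T)v=\|T_0u_1\|_{\Sigma_0}^2+|N_\perp^T\Sigma_2^{1/2}u_2|^2-2u_1^TC_1u_2 .
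$$
This form has at most six positive and two negative eigenvalues. We compute the inertia of $\left(\begin{smallmatrix}D_c&W\\W^T&I\end{smallmatrix}\right)$ from each of its two Schur complements. Its diagonal blocks have sizes $2n$ and $2n-2$, so $I-W^TD_c^{-1}W$ has at most four positive and two negative eigenvalues.

A real quadratic form on $\mathbb R^m$ with $n_+$ positive and $n_-$ negative eigenvalues vanishes on some subspace of dimension $m-\max(n_+,n_-)$. Here this dimension is at least $2n-6\ge n$. So there is a $(2n-2)\times n$ matrix $Y$ of full rank with
$$
Y^TY=Y^TW^TD_c^{-1}WY .
$$
On each coarse cell we take $Z=WY$, and let the columns of $P$ span the orthogonal complement of its range. Then $G$ and $H$ are both block diagonal with blocks $Y^TY$. Thus $E^2=0$ for $\alpha=1$.

The matrix $P^TAP$ is again positive definite and block tridiagonal, with blocks of size $n$ and couplings of rank at most two, so we can recurse. The W-cycle treats each coarse problem by two iterations of itself. If these are exact, the cycle coincides with the two-level method, and two of its iterations are exact in turn. Induction from a direct solve on the coarsest level shows that two W-cycles are exact.

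**Why lower degrees fail.** Suppose that $\rho(P,\alpha)=0$ for (1), with $\alpha\le1$. By Lemma 1, every $z\in\ker P^T$ satisfies
$$
2\operatorname{Re}z^T\widehat u-\widehat u^*\widehat A(\theta)\widehat u\le z^T\widehat A(\theta)^{-1}z\le z^TD_c^{-1}z
$$
for all $\widehat u\in\mathbb C^{2n}$ and $0<\theta<2\pi$. Let $\widehat u(\theta)$ be the Fourier transform of a finitely supported real $u$, whose restriction to the coarse cell at the origin is $v=(u_1,u_2)$. Averaging over $\theta$ gives
$$
2z^Tv-a(u,u)\le z^TD_c^{-1}z.
$$
We choose $v=D_c^{-1}z$, $u_0=-D^{-1}Cu_1$, $u_3=-D^{-1}C^Tu_2$, and $u=0$ elsewhere. The inequality becomes
$$
Q(v):=\|Cu_1\|_{D^{-1}}^2+\|C^Tu_2\|_{D^{-1}}^2-2u_1^TCu_2\le0 .
$$
So $Q\le0$ on an $n$-dimensional subspace of $\mathbb R^{2n}$.

Viewing $u_1$ and $u_2$ as polynomials on $[0,1]$, we read from (1) that
$$
u_1^TCu_2=\begin{pmatrix}u_1(1)&u_1'(1)\end{pmatrix}\begin{pmatrix}-\delta_0&-\frac12\\\frac12&0\end{pmatrix}\begin{pmatrix}u_2(0)\\u_2'(0)\end{pmatrix}.
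$$
Thus $Q$ is a form in the eight end values and end derivatives of $u_1$ and $u_2$. Its first two terms are positive definite in the four outer data. Its last term has two positive and two negative eigenvalues in the four inner data. This gives six positive directions in $\mathbb R^8$.

By Hermite interpolation, the eight data range over a subspace of dimension $\min(8,2n)$. Hence $Q$ is positive definite on a subspace of dimension at least $\min(6,2n-2)$, and this number cannot exceed $n$. That excludes $n=3,4,5$, and Theorem 1 excludes $n=2$. We have proved:

**Theorem 4.** *Let $p\geq 1$ and $\delta_0>p(p+1)/2$. A cell-wise interpolation $P$ and a parameter $\alpha\le1$ with $\rho(P,\alpha)=0$ exist if and only if $p\ge5$.*

*Moreover, consider any positive definite 1D SIPG matrix of degree $p\ge5$ with Dirichlet conditions, on any mesh of $2^L$ cells, possibly with variable diffusion and reaction coefficients. There are cell-wise interpolations, depending on the cell and on the level, for which two Galerkin W-cycles with one undamped presmoothing step return the exact solution.*

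Exactness can also be obtained by putting the whole range of $I-D_c^{-1}A$ into the coarse space, which is the idea behind the optimal discontinuous coarse spaces of [4]. Here that takes eight functions per coarse cell, and hence $p\ge7$. The construction above needs six.

## 4 Numerical Values and Higher Dimensions

The table evaluates the formulas of Section 2, with the optimal $\alpha$ in each case.

| $\delta_0$ | continuous, $c=\frac12$ | best $P_c$, see (7) | clustering, see (8) | lower bound for every $P$ |
|---|---|---|---|---|
| $4/3$ | 0.304 | 0.231 | 0.125 | 0.107 |
| $3/2$ | 0.200 | 0.200 | 0.192 | 0.155 |
| $5/3$ | 0.250 | 0.176 | 0.253 | 0.176 |
| $2$ | 0.333 | 0.143 | 0.354 | 0.143 |
| $4$ | 0.600 | 0.067 | 0.650 | 0.067 |
| $10$ | 0.818 | 0.026 | 0.854 | 0.026 |

A large penalty slows down continuous interpolation and clustering, but speeds up the optimal method. For $\delta_0>1+1/\sqrt2$, the choice (7) has $\alpha>1$, so the smoother alone would diverge. Nevertheless $\widehat E$ is self-adjoint in the energy inner product on the range of $\widehat A^{-1}Z$, so every iteration after the first reduces the energy norm at least by the factor $\rho$. As in [5], boundary conditions can add eigenvalues that these LFA values do not describe.

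We next ask whether the gain for large penalties survives in dimension $d\ge2$. For multilinear elements on a uniform Cartesian mesh,
$$
\widehat A(\theta_1,\dots,\theta_d)=\sum_{k=1}^dM\otimes\dots\otimes\widehat A_1(\theta_k)\otimes\dots\otimes M,
$$
where $\widehat A_1$ is the 1D symbol and $M$ is the mass matrix of a 1D coarse cell. Replacing $\widehat A_1$ by $\delta_0I$ gives $D_c$. We allow any $4^d\times2^d$ matrix $P$ of full rank, and take the supremum defining $\rho$ over all nonzero frequencies. As in Section 1, we may assume that $P$ reproduces constants. We work at the frequency $(\pi,\dots,\pi)$.

Changing signs on the fine cells in a checkerboard pattern turns $\widehat A$ into $2D_c-\widehat A$. The spectrum of $D_c^{-1}\widehat A$ is therefore symmetric about $1$, and $\widehat A^{-1}\le D_c^{-1}$ on a subspace of dimension at least $4^d/2>2^d$. This subspace meets $\ker P^T$ nontrivially, so $\mu_+\ge1$.

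At frequency $\pi$, the vectors $f=(0,1,1,0)^T$ and $g=(-1,0,0,1)^T$ represent continuous functions, and $v^T\widehat A_1v=v^Tv$ on their span. Let $S$ be spanned by their $2^d$ tensor products. Then $v^T\widehat Av=\|v\|_{D_c}^2/\delta_0$ on $S$.

By parity these tensor products are $D_c$-orthogonal to each other, and all except $f^{\otimes d}$ are $D_c$-orthogonal to $\mathbf1$. From $f^TMf=\frac23$, $f^TM\mathbf1=1$ and $\mathbf1^TM\mathbf1=2$, the squared cosine of the $D_c$-angle between $f^{\otimes d}$ and $\mathbf1$ is $\frac12(\frac34)^{d-1}\le\frac38$. So for $v\in S$, the component $\tilde v$ that is $D_c$-orthogonal to $\mathbf1$ satisfies $\|\tilde v\|_{D_c}^2\ge\frac58\|v\|_{D_c}^2$.

The equation $P^TD_c\tilde v=0$ imposes only $2^d-1$ conditions, so it has a solution $v\ne0$ in $S$. For $z=D_c\tilde v\in\ker P^T$,
$$
z^T\widehat A^{-1}z\ge\frac{(z^Tv)^2}{v^T\widehat Av}=\delta_0\frac{\|\tilde v\|_{D_c}^4}{\|v\|_{D_c}^2}\ge\frac{5\delta_0}8\,z^TD_c^{-1}z .
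$$
Hence $\mu_-\le8/(5\delta_0)$, and Lemma 1 gives our last result.

**Theorem 5.** *For multilinear SIPG elements on a uniform Cartesian mesh in dimension $d\ge2$, with $\delta_0>1$, every cell-wise interpolation $P$ and every real $\alpha$ satisfy*
$$
\rho(P,\alpha)\ge\frac{5\delta_0-8}{5\delta_0+8}.
$$

## 5 Conclusion

We studied how far the two-level method of [5] can be improved by changing its cell-wise interpolation. For linear elements in 1D and $\delta_0\ge(1+\sqrt5)/2$, the smallest LFA spectral radius is exactly $1/(4\delta_0-1)$. The family proposed in [5] attains it, with different parameters. As the penalty grows this optimum tends to zero, whereas for multilinear elements in higher dimensions it tends to one.

Once the interpolation need not be symmetric, clustering in 1D is possible for every degree, every $\delta_0>p(p+1)/2$ and every level, with explicit Galerkin coarse operators. From degree five on, the W-cycle can be made a direct solver. Since the construction uses the block factorization of $A$, this marks the limit of what interpolation can do and is not meant to compete with elimination in 1D.

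Three questions remain open. We have not found the exact optimum for linear elements when $1<\delta_0<(1+\sqrt5)/2$. We have not excluded spectral radius zero for $2\le p\le4$ with $\alpha>1$. We also do not claim that the constant in Theorem 5 is sharp.
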